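\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title[Stopping an $\alpha$-Brownian bridge]{Optimal stopping of an $\alpha$-Brownian bridge:\\ the shape of the value and sharp bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the largest expected value of a stopped $\alpha$-Brownian bridge from $0$ to $0$ has exactly two critical points as a function of $\alpha>0$. One is a local minimum at $1/2$, as conjectured by G\"orgens, and the other is a local maximum in $(5/6,1)$. For every gain $(x^+)^p$ with $p\ge1$ and every starting point, we also find the exact supremum of the value over deterministic time-dependent scalings $\alpha(t)\ge0$.
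\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a standard Brownian motion and let $\alpha>0$. The $\alpha$-Brownian bridge is the solution of
\begin{equation}\label{E:SDE}
dX_t=dW_t-\frac{\alpha X_t}{1-t}\,dt,\qquad X_0=0,\quad 0\le t<1,
\end{equation}
extended continuously by $X_1=0$. For $p\ge1$ we put
\[ V_p(\alpha)=\sup_{0\le\tau\le1}\E\,(X_\tau^+)^p,\qquad V=V_1, \]
where $\tau$ runs through the stopping times of the filtration of $W$. A negative value can always be exchanged for $X_1=0$, so $V(\alpha)=\sup_\tau\E X_\tau$.

G\"orgens~\cite[Theorem~1]{Gor} expressed $V(\alpha)$ and the optimal boundary through confluent hypergeometric functions and the root of a transcendental equation. His formulas leave open how the solution varies with $\alpha$. A stronger pull lowers positive values and raises negative ones, so the paths cannot simply be compared. The plots in~\cite{Gor} show a local minimum of $V$ near $0.5$ and a local maximum near $0.98$, and it is conjectured there that the minimum lies exactly at $1/2$.

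Theorem~\ref{T:1} proves this conjecture and determines the sign of $V'$ on the whole half-line. It also gives the solution for all $p\ge1$, shows that the boundary always decreases with $\alpha$, and shows that $V_p$ is monotone precisely when $p$ is at least a critical exponent $p^*\in(1,4/3)$. In Theorem~\ref{T:2} we let $\alpha\ge0$ be a deterministic function of time, as in~\cite{BK}, and optimize over this function and the stopping time together. For $p=1$ the resulting sharp bounds are
\[ \sup_{\alpha\text{ constant}}V(\alpha)=\frac1{\sqrt{2\pi}}\approx0.3989,\qquad
\sup_{\alpha(\cdot)}V(\alpha)=\max_{k\ge0}\frac{\varphi(k)}{\sqrt{1-\Phi(k)^2}}\approx0.4878, \]
where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

The case $\alpha=1$ goes back to Shepp~\cite{She} and to Ekstr\"om and Wanntorp~\cite{EW}, who included odd powers. D'Auria and Ferriero~\cite{DF} solved the linear problem for time changes of~\eqref{E:SDE} with $\alpha\ge1/2$. Further explicit solutions concern double stopping~\cite{BCSY} and powers of Bessel bridges~\cite{HL}, and the dependence of a threshold on the parameters of an Ornstein--Uhlenbeck process is studied in~\cite{ELT}. For a given sufficiently regular Gauss--Markov bridge, Azze, D'Auria and Garc\'ia-Portugu\'es~\cite{ADG1,ADG2} characterized the boundary by an integral equation. As far as we know, neither the shape of $V$ nor the supremum over time-dependent scalings has been determined before.

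\section{The solution and its dependence on $\alpha$}

For $x\in\R$ and $0\le t<1$, let $V_p(x,t,\alpha)$ be the value when the process starts from $X_t=x$ and $t\le\tau\le1$. Solving the linear equation and integrating by parts gives
\begin{equation}\label{E:avg}
X_u=K(t,u)(x+W_u-W_t)+\int_t^u(W_u-W_s)\,d_sK(s,u),\qquad t\le u<1,
\end{equation}
where $K(s,u)=\exp(-\int_s^u\frac{\alpha}{1-r}\,dr)$. The weights are nonnegative and have total mass one, so $|X_u|\le|x|+2\max|W|$.

For $\kappa>-1$, and with $\nu=1/|\kappa|$ if $\kappa\ne0$, define $f(y)=f(y,\kappa)$ as the multiple of
\[
\begin{cases}
\int_0^\infty r^{\nu}e^{-(r-\sqrt{-\kappa}\,y)^2/2}\,dr,&-1<\kappa<0,\\[1mm]
e^y,&\kappa=0,\\[1mm]
\int_0^\infty r^{\nu-1}e^{-r^2/2+\sqrt{\kappa}\,yr}\,dr,&\kappa>0,
\end{cases}
\]
that satisfies $f(0)=1$.

\begin{theorem}\label{T:1}
For $p\ge1$ and $\alpha>0$ set $\kappa=(2\alpha-1)/p$.
\begin{enumerate}
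\item The equation $yf'(y)=pf(y)$ has a unique positive root $b_p$. With $B_p(\alpha)=b_p/\sqrt p$ and $y=x\sqrt{p/(1-t)}$,
\begin{equation}\label{E:sol}
V_p(x,t,\alpha)=\begin{cases}B_p(\alpha)^p(1-t)^{p/2}f(y)/f(b_p),&y<b_p,\\ x^p,&y\ge b_p,\end{cases}
\end{equation}
and $\tau^*=\inf\{u\ge t:X_u\ge B_p(\alpha)\sqrt{1-u}\}$ is optimal.
\item The functions $B_p$ and $V_p$ are $C^\infty$ on $(0,\infty)$, and $B_p'<0$.
\item There is an $\alpha^*\in(5/6,1)$ such that
\[ V'<0\ \text{ on }(0,1/2)\cup(\alpha^*,\infty),\qquad V'>0\ \text{ on }(1/2,\alpha^*). \]
Moreover, $V''(1/2)=1/(6e)$ and $V''(\alpha^*)<0$.
\item There is a $p^*\in(1,4/3)$ such that $V_p$ is strictly decreasing on $(0,\infty)$ if $p\ge p^*$, and is not monotone if $1\le p<p^*$.
\end{enumerate}
\end{theorem}

For $p=1$, part~(i) is the theorem of~\cite{Gor} in integral form. Its extension to $p>1$ follows the method of~\cite{EW,BCSY}; see also~\cite{BL}. The main work lies in~(iii). We compare $\partial_\kappa f$ with a multiple of $y(yf'-f)$, which vanishes at the boundary. The two functions coincide when $\alpha=1/2$. For other $\alpha$ their difference solves a differential equation whose right-hand side has the sign of a concave function.

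The proof occupies the rest of this section. Dots denote derivatives in $\kappa$.

\subsection{The explicit solution}\label{S:sol}
Put $Lv=v''-\kappa yv'-v$. Integration by parts shows that $Lf=0$ and that $f,f',f''>0$. Also $f(y)/y^p\to\infty$ as $y\to\infty$. For $\kappa<0$ this holds because $f$ has order $y^\nu$ and $\nu=p/(1-2\alpha)>p$. We shall repeatedly use the identity
\begin{equation}\label{E:wr}
\bigl[e^{-\kappa y^2/2}f^2\,(v/f)'\bigr]'=e^{-\kappa y^2/2}f\,Lv.
\end{equation}

Let $h_p=yf'-pf$. For $v=y^p$ the bracket in~\eqref{E:wr} equals $-e^{-\kappa y^2/2}y^{p-1}h_p$, and $Lv=y^{p-2}(p(p-1)-2\alpha y^2)$. The bracket is thus positive for small $y>0$, increases up to $y_0=\sqrt{p(p-1)/(2\alpha)}$, and has a negative derivative afterwards. It cannot stay positive, since $y^p/f\to0$. Hence $h_p$ has a unique positive zero $b_p$, and $b_p>y_0$ and $h_p'(b_p)>0$. The point $b_p$ maximizes $y^p/f(y)$ over $y>0$.

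Let $U(x,t)$ be the right-hand side of~\eqref{E:sol}. Then
\[ (x^+)^p\le U(x,t)\le(x^+)^p+B_p^p(1-t)^{p/2}. \]
We have $U=((1-t)/p)^{p/2}v(y)$, where $v$ is $C^1$ and piecewise $C^2$, with $Lv=0$ below $b_p$ and $Lv<0$ above it. By It\^o's formula, $U(X_u,u)$ is a local supermartingale on $[t,1)$ and a local martingale until $\tau^*$. By~\eqref{E:avg} it has an integrable majorant, and it tends to $0$ as $u\to1$. Optional sampling gives $\E(X_\tau^+)^p\le U(x,t)$, with equality for $\tau^*$. This proves~(i).

\subsection{The slope at the origin}
Set
\[ m=f'(0),\qquad \ell=-\dot m/m,\qquad R=1/\ell,\qquad c=m\ell. \]
For $\kappa>0$ we have $m=\sqrt{2\kappa}\,\Gamma(\frac{\nu+1}2)/\Gamma(\frac\nu2)$, and for $\kappa<0$ we have $m(\kappa)=1/m(-\kappa)$. By Stirling's formula $m$ is continuous at $0$, where it equals $1$. Let $\psi=\Gamma'/\Gamma$ and
\[ \beta(\nu)=\tfrac12\bigl[\psi(\tfrac{\nu+1}2)-\psi(\tfrac\nu2)\bigr]=\sum_{j\ge0}\frac{(-1)^j}{\nu+j}=\int_0^\infty\frac{e^{-\nu z}}{1+e^{-z}}\,dz. \]
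Logarithmic differentiation and an integration by parts give, for $\kappa\neq0$,
\begin{equation}\label{E:ell}
\ell=\nu^2\beta(\nu)-\frac\nu2=\int_0^\infty e^{-s}\eta(\kappa s)\,ds,\qquad \eta(z)=\frac1{4\cosh^2(z/2)}.
\end{equation}
The last integral is smooth in $\kappa$, also at $0$. So $m$ is smooth and decreasing, with $R(0)=4$, $\dot R(0)=0$ and $R>4$ for $\kappa\ne0$. Since $f$ solves $Lf=0$ with initial data $(1,m)$, it is smooth in $(y,\kappa)$, and analytic where $\kappa\ne0$. The implicit function theorem now gives the smoothness claimed in~(ii).

\begin{lemma}\label{L:1}
\textup{(a)} If $-1<\kappa<0$, then $1+\kappa/2<m^{-2}<1$.

\textup{(b)} If $\kappa>0$, then $R>2+2\kappa$ and $1+\kappa/2<m^{-2}<\min\{1+\kappa,e^{\kappa/2}\}$.

\textup{(c)} If $0<\kappa\le2/3$, then $R<4+\kappa$.

\textup{(d)} If $\kappa\ge2/3$, then $\dot R\ge3/2$ and $3.63+1.5\kappa\le R\le\frac{14}5(1+\kappa)$.
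\end{lemma}

\begin{proof}
We have $\log m^{-2}=\int_0^\kappa2/R$, so~(a) follows from $R>4$.

Let $\kappa>0$ and $\Lambda(\nu)=\int_0^\infty e^{-\nu z}\eta(z)\,dz$, so that $R=\kappa/\Lambda(1/\kappa)$. A random variable $\zeta>0$ with the log-concave density $e^{-\nu z}\eta(z)/\Lambda(\nu)$ has a log-concave tail. Hence $\Prob(\zeta>z+z')\le\Prob(\zeta>z)\Prob(\zeta>z')$, and integration over $z,z'>0$ gives the classical inequality $\E\zeta^2\le2(\E\zeta)^2$ (see~\cite{KPB}). Therefore
\[ \ddot R=\nu^3\,\frac{2\Lambda'^2-\Lambda\Lambda''}{\Lambda^3}\ge0. \]
As $R/\kappa\to1/\Lambda(0)=2$ for $\kappa\to\infty$, convexity yields $\dot R\le2$ and $R<4+2\kappa$. The probability density $2\eta$ on $(0,\infty)$ has tail $2/(1+e^z)>e^{-z}$. Thus $2\Lambda(\nu)<1/(1+\nu)$, which means $R>2+2\kappa$. Inserting the bounds on $R$ into $\int_0^\kappa2/R$ completes~(b).

The series for $\beta$ gives $\beta(3/2)=2-\pi/2$ and $\beta'(3/2)=4G-4$, where $G=0.9159655\ldots$ is Catalan's constant. So at $\kappa=2/3$,
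\[ \ell=\frac{15}4-\frac{9\pi}8=0.21570\ldots,\qquad -\dot\ell=\frac94\Bigl(9G-\frac72-\frac{3\pi}2\Bigr)=0.07042\ldots. \]
Hence $4.63<R(2/3)<14/3$ and $\dot R(2/3)>3/2$. Parts~(c) and~(d) now follow from convexity and $\dot R\le2$.
\end{proof}

\subsection{A comparison function}
\begin{lemma}\label{L:2}
Let $\kappa>-1$, $\kappa\ne0$, and $\rho=f/f'$. On $[0,\infty)$ we have $\rho''>0$, and $\rho'$ lies strictly between $0$ and $-\kappa$.
\end{lemma}

\begin{proof}
The equation $Lf=0$ gives
\begin{gather}
\rho'=1-\kappa y\rho-\rho^2,\qquad \rho''=-\kappa\rho-(\kappa y+2\rho)\rho',\label{E:ric}\\
\rho'''+(\kappa y+2\rho)\rho''=-2\rho'(\rho'+\kappa).\label{E:ric3}
\end{gather}
Since $\rho'(0)=1-m^{-2}$ and $\rho''(0)=-(\kappa+2\rho'(0))/m$, both claims hold at $0$ by Lemma~\ref{L:1}. By~\eqref{E:ric3}, $\rho''$ stays positive up to and including the first zero $y_1$ of $\rho'(\rho'+\kappa)$. If $y_1$ were finite, we would therefore have $\rho'(y_1)=\max\{0,-\kappa\}$. At this point~\eqref{E:ric} gives $\rho''=-\kappa\rho<0$ if $\kappa>0$, and $\rho''=\kappa(\kappa y+\rho)=\kappa f''/f'<0$ if $\kappa<0$. So there is no such zero.
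\end{proof}

Until Section~\ref{S:p} we take $p=1$ and write $b=b_1$ and $h=h_1$. Put
\[ F(\kappa)=\frac1{V(\alpha)}=\frac{f(b)}b,\qquad g=\dot f-c\,yh. \]
Because $h(b)=0$,
\begin{equation}\label{E:Fdot}
\dot F=\dot f(b)/b=g(b)/b.
\end{equation}
The choice $c=-\dot m$ ensures that $g(0)=g'(0)=0$. Differentiating $Lf=0$ in $\kappa$ and in $y$, we find $L\dot f=yf'$ and $Lh=2f''$. As $h'=yf''$, it follows that
\[ L(yh)=yLh+2h'-\kappa yh=y\bigl(3\kappa yf'+(4+\kappa)f\bigr). \]
Thus
\[ Lg=\ell\,yf'q,\qquad\text{where}\quad q(y)=R-m\bigl(3\kappa y+(4+\kappa)\rho(y)\bigr), \]
and~\eqref{E:wr} gives
\begin{equation}\label{E:J}
J(y):=e^{-\kappa y^2/2}f^2\,(g/f)'=\ell\int_0^y z\,e^{-\kappa z^2/2}f(z)f'(z)q(z)\,dz.
\end{equation}
In particular, if $q$ has a fixed sign on $(0,b)$, then $\dot F$ has that sign. By Lemma~\ref{L:2}, $q$ is strictly concave on $[0,\infty)$ for $\kappa\ne0$. Since $\rho(0)=1/m$ and $\rho(b)=b$,
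\begin{equation}\label{E:q}
\begin{gathered}
q(0)=R-4-\kappa,\qquad q(b)=R-4(1+\kappa)mb,\\
q'(0)=m\bigl((4+\kappa)m^{-2}-4-4\kappa\bigr).
\end{gathered}
\end{equation}

\subsection{The case $\alpha=1/2$}
Here $f=e^y$, $b=1$ and $q\equiv0$. So $g\equiv0$, that is, $\dot f=\frac14y(y-1)e^y$, and $\dot F(0)=0$. The function $\ddot f$ solves $L\ddot f=2y\dot f'$ with $\ddot f(0)=0$ and $\ddot f'(0)=\ddot m=1/16$. Hence
\[ \ddot f=\tfrac1{48}(3y^4-2y^3-3y^2+3y)e^y. \]
As $\dot b=-\dot h(1)/h'(1)=-1/4$, differentiating~\eqref{E:Fdot} gives $\ddot F(0)=e/48-e/16=-e/24$. Therefore $V'(1/2)=0$ and $V''(1/2)=-4\ddot F(0)/e^2=1/(6e)$.

\subsection{The case $0<\alpha<1/2$}\label{S:neg}
Now $-1<\kappa<0$, so $q(0)>0$. By Lemma~\ref{L:2} and~\eqref{E:ric}, $1-(1+\kappa)b^2=\rho'(b)>0$. Lemma~\ref{L:1}(a) gives $(1+\kappa)m^2<1$. Together these yield $(1+\kappa)mb<1$, so $q(b)>0$. By concavity $q>0$ on $[0,b]$. Hence $\dot F>0$ and $V'<0$.

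\subsection{The case $\alpha>1/2$}\label{S:pos}
We use the expansion $f=\sum_{n\ge0}a_ny^n$, where
\begin{equation}\label{E:rec}
a_0=1,\qquad a_1=m,\qquad (n+1)(n+2)a_{n+2}=(1+n\kappa)a_n.
\end{equation}
It may be differentiated termwise, because the even part of $f$ and $1/m$ times its odd part are entire in $(y,\kappa)$. For $\kappa\ge0$ all $a_n$ are positive, and
\begin{equation}\label{E:an}
\dot a_n\ge(n-2)\ell a_n,\qquad n\ge1.
\end{equation}
Indeed, equality holds for $n=1,2$, and passing from $n$ to $n+2$ increases $\dot a_n/a_n$ by $n/(1+n\kappa)\ge1/(1+\kappa)\ge2\ell$. Since $h=\sum(n-1)a_ny^n$, we obtain $\dot h(b)>0$, and so $\dot b<0$, for $\kappa\ge0$.

\subsubsection{The boundary at a critical point}
If $\kappa\ge3/4$, then $q(0)>0$ by Lemma~\ref{L:1}(d). If $0<\kappa\le3/4$, then
\[ m^{-2}<e^{\kappa/2}\le\frac{4+4\kappa}{4+\kappa}. \]
The second inequality compares a convex with a concave function, and it holds at both ends of the interval because $e^{3/8}<1.46<28/19$. So in this range $q'(0)<0$ by~\eqref{E:q}. Consequently, whenever $\kappa>0$ and $q(0)\le0$, we have $q<0$ on $(0,\infty)$ and $\dot F<0$. By Lemma~\ref{L:1}(c),
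\begin{equation}\label{E:small}
\dot F<0\qquad\text{for }0<\kappa\le2/3.
\end{equation}

Now fix $\kappa>0$ with $\dot F(\kappa)=0$. Then $\kappa>2/3$ and $q(0)>0$. Since $g(0)=g(b)=0$, Rolle's theorem gives a zero of $J$ in $(0,b)$. By~\eqref{E:J} and the concavity of $q$, the function $J$ first increases strictly and then decreases strictly. Hence $J(b)<0$, which means
\[ 0>g'(b)=\dot f'(b)-cb^2f''(b). \]
As $\dot f(b)=0$, we have $\dot b=-\dot h(b)/h'(b)=-\dot f'(b)/f''(b)$. We arrive at
\begin{equation}\label{E:speed}
-\dot b/b<\theta\ell,\qquad\text{where }\theta=mb.
\end{equation}

With $\omega=(1+\kappa)\ell$, the following bounds hold:
\begin{equation}\label{E:bds}
\dot R\ge\tfrac32,\qquad m^2<\tfrac34,\qquad \tfrac5{14}\le\omega<\tfrac12,\qquad \theta<\tfrac45.
\end{equation}
The first three come from Lemma~\ref{L:1}. If the last one failed, then $b^2>0.85$, and we would get the contradiction
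\[ 0=h(b)\ge-1+\frac{b^2}2+\frac{(1+\kappa)\theta b^2}3+\frac{(1+2\kappa)b^4}8>-1+0.425+0.377+0.21>0. \]

\subsubsection{The second derivative at a critical point}
We keep the same $\kappa$ and show that $\ddot F>0$. Differentiate the identity $\dot F=\sum_{n\ge1}\dot a_nb^{n-1}$, apply~\eqref{E:an} and~\eqref{E:speed}, and add $\ell(1+\dot R)\dot F=0$. This gives
\begin{equation}\label{E:Fdd}
\ddot F\ge\sum_{n\ge1}e_nb^{n-1},\qquad e_n=\ddot a_n+\ell\bigl(1+\dot R-(n-1)\theta\bigr)\dot a_n.
\end{equation}
Since $\dot a_1=-c$, $\dot c=-\ell(1+\dot R)c$ and $a_2=1/2$, we have $e_1=e_2=0$. By~\eqref{E:rec},
\begin{equation}\label{E:erec}
\begin{split}
(n+1)(n+2)e_{n+2}=(1+n\kappa)e_n&+2\bigl(n-\theta\ell(1+n\kappa)\bigr)\dot a_n\\
&+n\ell\bigl(1+\dot R-(n+1)\theta\bigr)a_n.
\end{split}
\end{equation}
The next four terms are given by
\begin{align*}
6e_3/c&=\dot R-1-2\theta(1-\omega),\\
12e_4/\ell&=1+\dot R-3\theta,\\
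120e_5/c&=6R+(4+6\kappa)(\dot R-1)-4\theta\bigl(4+6\kappa-(1+3\kappa)\omega\bigr),\\
720e_6/\ell&=16R+(6+16\kappa)(1+\dot R-5\theta).
\end{align*}
We estimate them by~\eqref{E:bds} and $R\ge3.6+1.5\kappa$. From $\theta<7b/8$ we get $e_3\ge c(4-9b)/48$. Clearly $e_4>0$. Next, $720e_6/\ell\ge16R-9-24\kappa>45$, so $e_6>\ell/16>c/16$. Finally, as $\omega>1/3$,
\[ 120e_5/c\ge6R+2+3\kappa-\theta\bigl(\tfrac{44}3+20\kappa\bigr). \]
For $\kappa\le1$ the right-hand side exceeds $11.8-4\kappa>7.5$. For $\kappa\ge1$ recall that $m$ and $b$ decrease, and that at $\kappa=1$ they equal $\sqrt{2/\pi}$ and Shepp's constant $0.83992\ldots$ (see~\cite{She,DF}). Thus $\theta<0.675$. The average of our two linear lower bounds for $R$ is $2.8+1.75\kappa$, so the right-hand side is at least $8.9$. In both cases $e_5>c/16$.

For $n\ge5$, \eqref{E:an} and~\eqref{E:bds} show that the last two terms of~\eqref{E:erec} add up to at least $(1.2-0.8)\,n(n-2)\ell a_n>0$. By induction, $e_n>0$ for all $n\ge4$. Hence~\eqref{E:Fdd} yields
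\[ \frac{48\ddot F}{cb^2}\ge4-9b+3b^2+3b^3=3\bigl(b-\tfrac56\bigr)^2+3\bigl(b-\tfrac23\bigr)^2\bigl(b+\tfrac43\bigr)+\tfrac5{36}>0. \]
So $\dot F$ has a positive derivative at each of its zeros in $(0,\infty)$. It therefore has at most one such zero.

\subsubsection{The sign at $\alpha=1$}
For $\kappa=1$ we have $m=\sqrt{2/\pi}$, $\ell=\log2-1/2$, $c<0.1542$ and $b>0.8399$. The recursion~\eqref{E:rec} gives the following values, where the last row is rounded down:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccccc}
n&3&4&5&6&7&8&9\\\hline
a_n&\frac m3&\frac18&\frac m{15}&\frac1{48}&\frac m{105}&\frac1{384}&\frac m{945}\\
\dot a_n/a_n&\frac12-\ell&\frac23&\frac54-\ell&\frac{22}{15}&\frac{25}{12}-\ell&\frac{244}{105}&\frac{71}{24}-\ell\\
10^4\,\dot a_nb^{n-1}&575&493&279&127&50&17&5
\end{array}
\]
The terms with $n\ge10$ are positive, so $\dot F(1)>0.1546-c>0$. In view of~\eqref{E:small}, $\dot F$ has exactly one positive zero $\kappa^*$, and $2/3<\kappa^*<1$. With $\alpha^*=(1+\kappa^*)/2$, this proves~(iii).

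\subsection{General powers}\label{S:p}
Put $\chi=\dot f/f$. From $V_p=p^{-p/2}b_p^p/f(b_p)$ and $h_p(b_p)=0$ we obtain
\begin{equation}\label{E:gen}
\frac d{d\kappa}\log V_p=-\chi(b_p),\qquad \dot b_p=-\frac{b_pf(b_p)\chi'(b_p)}{h_p'(b_p)}.
\end{equation}
By~\eqref{E:wr} and $L\dot f=yf'$, once $\chi'$ is positive at a point of $(0,\infty)$, it stays positive. We claim that $\chi'(b_1)>0$. For $\kappa\ge0$ this is the inequality $\dot b_1<0$ of Section~\ref{S:pos}. For $\kappa<0$ it follows from $\chi(0)=0<\chi(b_1)$, which was shown in Section~\ref{S:neg}. For fixed $\kappa$ we have $b_p\ge b_1$, since $h_p\le h_1$. Thus $\dot b_p<0$, which completes~(ii). We also see that $V_p'<0$ when $\kappa<0$.

Let $\kappa\ge0$. By~\eqref{E:an}, $\dot f(y)/y$ increases strictly from $-c$ to $\infty$ on $(0,\infty)$. Call its zero $Z$, and set $P(\kappa)=Zf'(Z)/f(Z)$. By~\eqref{E:gen}, $V_p'$ has the sign of $Z-b_p$. This is the sign of $h_p(Z)$, and hence of $P(\kappa)-p$. By~(iii), $P>1$ exactly on $(0,\kappa^*)$, so
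\[ p^*=\max_{\kappa\ge0}P(\kappa) \]
exists and exceeds $1$. The function $P$ is analytic and nonconstant on $(0,\infty)$, so it equals $p^*$ only at isolated points. This proves the dichotomy in~(iv).

It remains to bound $P$ on $[0,1]$. There $R\ge4$ and $c\le1/4$, so~\eqref{E:rec} gives
\[ \frac{\dot a_3+\dot a_4+\dot a_5+\dot a_6}c\ge\frac{3-\kappa}6+\frac13+\frac{15+17\kappa}{120}+\frac{6+16\kappa}{180}\ge\frac{119}{120}. \]
Hence $Z<1.01$. The ratio $yf'/f$ increases in $y>0$ because the $a_n$ are positive. At $y=1.01>b_1$ it also increases in $\kappa$, because $\chi'(y)>0$. For $\kappa=1$ we have $f=2e^{y^2/2}\Phi(y)$, and therefore
\[ p^*\le1.01\bigl(1.01+\varphi(1.01)/\Phi(1.01)\bigr)<1.01\cdot1.3<4/3. \]
Theorem~\ref{T:1} is proved. \qed

\section{Time-dependent scaling}

Let $\mathcal A$ be the set of locally integrable functions $\alpha:[0,1)\to[0,\infty)$ with $\int_0^1\frac{\alpha(r)}{1-r}\,dr=\infty$. We replace the constant in~\eqref{E:SDE} by such a function and keep the notation $V_p(x,t,\alpha)$ and $V_p(\alpha)$. Formula~\eqref{E:avg} remains valid. It shows that $X_u\to0$ as $u\to1$, because $K(s,u)\to0$ for each fixed $s$. Put $M_p(k)=\int_k^\infty z^p\varphi(z)\,dz$ and
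\[ C_p=\begin{cases}\displaystyle\max_{k\ge0}\frac{M_p(k)}{\bigl(1-\Phi(k)^{2/(2-p)}\bigr)^{(2-p)/2}},&1\le p<2,\\[4mm] M_p(0),&p\ge2.\end{cases} \]
The maximum exists, since the ratio tends to $0$ as $k\to\infty$.

\begin{theorem}\label{T:2}
For $p\ge1$, $x\in\R$ and $0\le t<1$,
\begin{equation}\label{E:env}
\sup_{\alpha\in\mathcal A}V_p(x,t,\alpha)=\max_{0\le s\le1-t}\E\max\bigl\{((x+W_s)^+)^p,\ C_p(1-t-s)^{p/2}\bigr\}.
\end{equation}
For $x=t=0$ the supremum equals $C_p$ and is not attained.
\end{theorem}

The proof reads~\eqref{E:avg} as an average over Brownian motions that are reset to $0$ at Poisson times, a process known from~\cite{EM}. Once these times are fixed, we are left with the classical problem of stopping a sequence of independent variables.

\begin{proof}
We begin with the constant. For $C\ge0$ let
\begin{align*}
T(C)&=\max_{0\le s\le1}\E\max\{(W_s^+)^p,\ C(1-s)^{p/2}\}\\
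&=\sup_{k\ge0}\max_{0\le s\le1}\bigl[s^{p/2}M_p(k)+(1-s)^{p/2}C\Phi(k)\bigr].
\end{align*}
For $p\ge2$ this is $\max\{M_p(0),C\}$. For $p<2$, H\"older's inequality and its case of equality give
\[ T(C)^r=\sup_{k\ge0}\bigl[M_p(k)^r+C^r\Phi(k)^r\bigr],\qquad r=\frac2{2-p}. \]
If $k$ is a maximizer in the definition of $C_p$, the iterates of $T$ thus satisfy $T^n(0)^r\ge C_p^r(1-\Phi(k)^{rn})$. As $T$ is nondecreasing, in both cases
\begin{equation}\label{E:fix}
T(C_p)=C_p\qquad\text{and}\qquad T^n(0)\to C_p.
\end{equation}

For the upper bound, let $s_1<s_2<\cdots$ be the points of a Poisson process on $(t,1)$ with intensity $\alpha(s)/(1-s)$, independent of $W$. They increase to $1$ almost surely. Set $I_1=[t,s_1]$ and $I_j=(s_{j-1},s_j]$ for $j\ge2$, and define $Y_1=0$ and
\[ Y_u=\begin{cases}x+W_u-W_t,&u\in I_1,\\ W_u-W_{s_{j-1}},&u\in I_j,\ j\ge2.\end{cases} \]
The probability that $(s,u)$ contains no Poisson point is $K(s,u)$. So~\eqref{E:avg} says that, for a fixed path of $W$ and every $u$, the number $X_u$ is the mean of $Y_u$ over the Poisson process. A stopping time $\tau$ depends on $W$ only, and Jensen's inequality gives
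\[ \E(X_\tau^+)^p\le\E(Y_\tau^+)^p. \]

Now hold the Poisson points fixed, and put $\xi_j=(Y_{s_j}^+)^p$ and $v_j=C_p(1-s_j)^{p/2}$. On each $I_j$ the process $(Y^+)^p$ is a submartingale, so
\[ \E(Y_\tau^+)^p\le\sum_{j\ge1}\E[\xi_j;\,\tau\in I_j]. \]
For $j\ge2$ the variable $\xi_j$ is independent of $\{\tau>s_{j-1}\}$. Moreover $\E\max\{\xi_j,v_j\}\le v_{j-1}$, by scaling and~\eqref{E:fix}. Thus
\[ \E[\xi_j;\,\tau\in I_j]\le v_{j-1}\Prob(\tau>s_{j-1})-v_j\Prob(\tau>s_j). \]
Summing, we get $\E(Y_\tau^+)^p\le\E[\xi_1;\,\tau\le s_1]+v_1\Prob(\tau>s_1)\le\E\max\{\xi_1,v_1\}$. Write $\Psi(s)$ for the expectation on the right of~\eqref{E:env}. Averaging over the Poisson points gives
\begin{equation}\label{E:first}
V_p(x,t,\alpha)\le\E\,\Psi(s_1-t)\le\max\Psi.
\end{equation}

For the lower bound, fix deterministic times $t<s_1<\dots<s_n<1$ and define $\xi_1,\dots,\xi_n$ as before. For small $\varepsilon>0$ let $\alpha(s)=(1-s)/\varepsilon^2$ on the intervals $[s_j,s_j+\varepsilon]$ with $j<n$, let $\alpha=1$ on $(s_n,1)$, and let $\alpha=0$ elsewhere. By~\eqref{E:avg} and dominated convergence, $(X_{s_j}^+)^p\to\xi_j$ in $L^1$ as $\varepsilon\to0$. So the left-hand side of~\eqref{E:env} is at least the value $w_0$ of optimally stopping the independent sequence $\xi_1,\dots,\xi_n$, where
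\[ w_n=0,\qquad w_{j-1}=\E\max\{\xi_j,w_j\}. \]
This value is continuous on the closed simplex $t\le s_1\le\dots\le s_n\le1$. By backward induction and scaling, the maximum of $w_j$ over $s_{j+1},\dots,s_n$ is $T^{n-j}(0)(1-s_j)^{p/2}$ for $j\ge1$. The maximum of $w_0$ is therefore the right-hand side of~\eqref{E:env} with $T^{n-1}(0)$ in place of $C_p$. Letting $n\to\infty$ proves~\eqref{E:env}.

Finally, let $x=t=0$. Then $\max\Psi=T(C_p)=C_p$, and for $0<s<1$,
\[ \Psi(s)=s^{p/2}M_p(k)+C_p(1-s)^{p/2}\Phi(k),\qquad k=C_p^{1/p}\sqrt{(1-s)/s}. \]
This function is analytic, and $\Psi(s)=C_p(1-ps/2)+o(s)$ as $s\to0$. It thus equals $C_p$ at no more than countably many points. As $s_1$ has a density, the second inequality in~\eqref{E:first} is strict.
\end{proof}

\section{Limits and sharp bounds}

We return to constant $\alpha$ and compare it with time-dependent scalings. For $p=1$ the first limit below is due to G\"orgens~\cite[Theorem~2]{Gor}. Our proof makes rigorous the heuristic explanation that he gave for it.

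\begin{theorem}\label{T:3}
Let $p\ge1$, and let $\alpha$ range over the positive constants. Then
\begin{enumerate}
\item $V_p(\alpha)\to M_p(0)$ as $\alpha\to0$, and $V_p(\alpha)\to0$ as $\alpha\to\infty$;
\item $\sup_{\alpha>0}V_p(\alpha)=C_p$ if and only if $p\ge2$;
\item $\sup_{\alpha>0}V(\alpha)=1/\sqrt{2\pi}$, and this supremum is not attained.
\end{enumerate}
\end{theorem}

\begin{proof}
In~\eqref{E:first} with $x=t=0$ we have $\Prob(s_1>s)=(1-s)^\alpha$. Hence $\limsup_{\alpha\to0}V_p(\alpha)\le\Psi(1)=M_p(0)$. Stopping at a fixed $s<1$ gives $\liminf_{\alpha\to0}V_p(\alpha)\ge s^{p/2}M_p(0)$, and the first limit follows. Next, $K(s,u)\le e^{-\alpha(u-s)}$. By~\eqref{E:avg} and the uniform continuity of $W$, we get $\max|X|\to0$ as $\alpha\to\infty$, and dominated convergence completes~(i).

For $p\ge2$, (ii) follows from~(i) and Theorem~\ref{T:2}. For $p<2$, the choice $k=0$ shows that $C_p>M_p(0)$. The continuous function $V_p$ then lies strictly below $C_p$, as do its limits at $0$ and $\infty$. So its supremum is smaller than $C_p$.

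We have $M_1(0)=1/\sqrt{2\pi}$. By~(i) and Theorem~\ref{T:1}(iii), it suffices for~(iii) to show that $F>\sqrt{2\pi}$ for $0\le\kappa\le1$. In this range $a_1\ge\sqrt{2/\pi}$, and $a_n\ge1/n!$ for $n\ne1$ by~\eqref{E:an}. Therefore
\[ F=\min_{y>0}\frac{f(y)}y\ge\min_{y>0}\frac{e^y}y-1+\sqrt{2/\pi}=e-1+\sqrt{2/\pi}>2.51>\sqrt{2\pi}.\qedhere \]
\end{proof}

\section{Numerical values and discussion}

As $\alpha$ grows from $0$, the value $V$ falls from $1/\sqrt{2\pi}\approx0.3989$ to $V(1/2)=1/e\approx0.3679$. It rises until $\alpha^*$ and then falls to $0$, passing through $V(1)\approx0.3691$. Since $\alpha^*<1$, the ordinary Brownian bridge is not a local maximizer. This agrees with the estimate $\alpha^*\approx0.98$ in~\cite{Gor}.

A rough evaluation of $P$ suggests that $p^*$ is about $1.03$, which would explain why the rise of $V$ is so slight. We have proved only that $1<p^*<4/3$, and we have not counted the critical points of $V_p$ for $1<p<p^*$.

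Time dependence raises the supremum for $p=1$ by about $22$ per cent, to $C_1\approx0.4878$. The maximum defining $C_1$ is taken at $k\approx0.44$. To approach $C_1$, let the process move freely except for short, strong pulls to $0$ just after the times $1-\Phi(k)^{2j}$, $j\ge1$. Then stop at the first of these times at which the increment since the previous one exceeds $k$ standard deviations.

\begin{thebibliography}{99}

\bibitem{ADG1} A. Azze, B. D'Auria and E. Garc\'ia-Portugu\'es, Optimal stopping of an Ornstein--Uhlenbeck bridge, \emph{Stochastic Process. Appl.} 172 (2024), 104342.

\bibitem{ADG2} A. Azze, B. D'Auria and E. Garc\'ia-Portugu\'es, Optimal stopping of Gauss--Markov bridges, \emph{Adv. in Appl. Probab.} 57 (2025).

\bibitem{BK} M. Barczy and P. Kern, General $\alpha$-Wiener bridges, \emph{Commun. Stoch. Anal.} 5 (2011), 585--608.

\bibitem{BCSY} E. J. Baurdoux, N. Chen, B. A. Surya and K. Yamazaki, Optimal double stopping of a Brownian bridge, \emph{Adv. in Appl. Probab.} 47 (2015), 1212--1234.

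\bibitem{BL} M. Beibel and H. R. Lerche, A new look at optimal stopping problems related to mathematical finance, \emph{Statist. Sinica} 7 (1997), 93--108.

\bibitem{DF} B. D'Auria and A. Ferriero, Optimal stopping times for a class of It\^o diffusion bridges, arXiv:1909.02916.

\bibitem{ELT} E. Ekstr\"om, C. Lindberg and J. Tysk, Optimal liquidation of a pairs trade, in \emph{Advanced Mathematical Methods for Finance}, Springer, 2011, 247--255.

\bibitem{EW} E. Ekstr\"om and H. Wanntorp, Optimal stopping of a Brownian bridge, \emph{J. Appl. Probab.} 46 (2009), 170--180.

\bibitem{EM} M. R. Evans and S. N. Majumdar, Diffusion with stochastic resetting, \emph{Phys. Rev. Lett.} 106 (2011), 160601.

\bibitem{Gor} M. G\"orgens, Optimal stopping of an $\alpha$-Brownian bridge, arXiv:1409.5285.

\bibitem{HL} D. Hobson and J. Liu, Optimal stopping of a Brownian excursion and an $\alpha$-dimensional Bessel bridge, arXiv:2504.19741.

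\bibitem{KPB} S. Karlin, F. Proschan and R. E. Barlow, Moment inequalities of P\'olya frequency functions, \emph{Pacific J. Math.} 11 (1961), 1023--1033.

\bibitem{She} L. A. Shepp, Explicit solutions to some problems of optimal stopping, \emph{Ann. Math. Statist.} 40 (1969), 993--1010.

\end{thebibliography}

\end{document}
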